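# A comparison theorem for dependent counts and the fitting of fractional binomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how dependence between trials shapes a count, and uses the answer to fit the fractional binomial regression model of Lee and Breece. The main result is a Slepian–Kahane inequality for killed Markov chains with uniformly bounded expected lifetime. If the mean occupation measure and the Green kernel of one chain are dominated by those of another, then the occupation measures are ordered in the increasing directionally convex order. Neither reversibility nor stochastic monotonicity is assumed. For stationary renewal trials with a common success probability, ordering of the covariances is necessary and sufficient for supermodular order. It follows that the fractional binomial parameters govern location, spread and skewness in precise stochastic orders. For a known number $N\ge3$ of trials and a correctly specified model, we obtain estimators that need no starting value and no evaluation of the probability mass function. With the original links, the model can be fitted in polynomial time if the covariate patterns are sufficiently replicated, or if the norms of the covariates and coefficients are bounded by a fixed constant. The replicated problem is intractable for zero-inflated binomial regression unless NP = RP. After two of the links are changed, three convex programs suffice for any bounded design, with error polynomial in the bound on the coefficients. Statistical efficiency is not claimed.

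## 1. Introduction

Counts with more zeros than a binomial or Poisson law allows are common in applications. They are usually modelled by mixing a standard distribution with a point mass at zero, as in zero-inflated Poisson regression [15] and zero-inflated binomial (ZIB) regression [10]. For mixtures, the reason for the extra zeros is well understood: mixing spreads a distribution in the convex order [19, 21].

Lee and Breece [18] obtain excess zeros from dependence. Their fractional binomial (FB) regression model is built on a sum of $N$ Bernoulli trials whose covariance decays as a power of the lag [16]. They leave two questions open.

The first concerns shape. Their plots suggest that the three parameters control location, spread, skewness and zero inflation, but they prove no such statement. The second concerns computation. Their numerical maximum likelihood estimates depend on the starting values, and they find the model practical only with fewer than about five covariates and $N$ below about 20. They ask for another method of estimation and for a scalable form of the model.

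In this work, both questions are approached through one theorem. The success times of the FB trials form a Markov chain whose Green kernel is given by the covariance function. We prove an exact formula for the effect of changing the Green kernel of a killed Markov chain with uniformly bounded expected lifetime. It shows that larger two-point functions make counts larger in convex orders, as they do for Gaussian vectors by the inequalities of Slepian [23] and Kahane [13].

The closest results known to us are the Slepian and Kahane inequalities for permanental vectors of Eisenbaum [6] and of Ding and Anantharam [5]. Those vectors are linked to Markov chains by isomorphism theorems, but they are not the occupation counts themselves. Direct comparisons of Markov processes usually assume that a transition kernel is monotone on an ordered state space [2, 7, 12]. Domination of Green kernels is known to order moments, by Kac's formula [8], and capacities [11]. Ordering of moments does not imply convex order. For exponential test functions our formula reduces to the resolvent identity, and the point is that it holds, with the same signs, for general test functions.

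For $N\ge3$, the formula also shows that three moments determine an FB law stably over the whole parameter space. This leads to polynomial-time estimation for a correctly specified model with known $N$, under the design conditions stated in the abstract. For replicated designs with unrestricted coefficients, the worst-case comparison of the two models is reversed: FB regression is tractable, and ZIB regression is not unless NP = RP.

Section 2 reviews the models. The comparison theorem is proved in Section 3 and applied to the shape of the FB distribution in Section 4. Estimation is treated in Section 5, and Section 6 concludes. Throughout, $C$ is an absolute constant that may change between occurrences, and subscripts show any dependence on other quantities.

## 2. Zero-inflated and fractional binomial regression models

Let $\sigma(t)=1/(1+e^{-t})$. The responses $y_i\in\{0,\dots,N\}$ are independent, $N$ is known, and the covariate vectors $x_i\in\mathbb R^{k+1}$ are fixed. In the ZIB model, $y_i$ is zero with probability $\pi_i=\sigma(x_i^\top\gamma)$. Otherwise it is binomial with success probability $q_i=\sigma(x_i^\top\tau)$.

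Call a binary vector $(\xi_1,\dots,\xi_N)$ a *renewal vector* with parameters $(p,u)$ if $p>0$ and
$$
P(\xi_{i_0}=\dots=\xi_{i_n}=1)=p\prod_{j=1}^n u_{i_j-i_{j-1}},\qquad i_0<\dots<i_n. \tag{2.1}
$$
Its covariance at lag $d\ge1$ is $p(u_d-p)$. Every stationary renewal process on the integers gives such a vector; see [17, 24].

Monomials span all functions of binary variables. Hence (2.1) implies that, given $\xi_i=1$, the trials before and after $i$ are independent. It also implies that the $l$ trials after a success have the same law as the $l$ trials before a success read backwards, and that this law does not depend on $i$. In particular, the success times form a Markov chain.

The generalized Bernoulli process of [16] is the case
$$
u_d=p+c\,d^{2H-2},\qquad c=c^\circ\,\bar c(p,H),\qquad \bar c=\tfrac12(t-2p+s),
$$
where $t=2^{2H-2}$ and $s=\sqrt{t^2+4p(1-t)}$. It exists for $\theta=(p,H,c^\circ)\in(0,1)^3$ by [16], and for $\theta\in[0,1]^3$ by continuity. The FB distribution $P_\theta$ is the law of $B=\xi_1+\dots+\xi_N$. The face $H=1$ consists of the ZIB laws, with $q=p+c$ and $\pi=c/(p+c)$.

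The number $\bar c$ is the larger root of $(p+c)^2=p+ct$. Evaluate this quadratic at $c=t(1-p)$ and at $c=1-p$, differentiate $\bar c$, and use $s\ge t\ge1/4$. This gives
$$
\frac{1-p}4\le\bar c\le1-p,\qquad -1\le\partial_p\bar c\le2,\qquad \partial_H\bar c=\frac{2\ln2\;t\,\bar c}{s}\in[0,2(1-p)]. \tag{2.2}
$$
Thus each $u_d\in[p,1]$ is nondecreasing in $p$, $H$ and $c^\circ$, and $\partial_pu_d\le3$.

The FB regression model of [18] takes $y_i\sim P_{\theta_i}$, with
$$
\theta_i=\big(\sigma(x_i^\top\psi),\ \sigma(x_i^\top\eta),\ \sigma(x_i^\top\nu)\big). \tag{2.3}
$$

For $N\ge3$ and $j=1,2,3$, put $T_j(y)=\binom yj/\binom Nj\in[0,1]$ and $m_j(\theta)=ET_j(B)$. By (2.1),
$$
m_1=p,\qquad m_2=\frac p{\binom N2}\sum_{d=1}^{N-1}(N-d)u_d,\qquad m_3=\frac p{\binom N3}\sum_{d,e\ge1}(N-d-e)_+u_du_e. \tag{2.4}
$$
So $m_j$ is $p$ times an average of products of $j-1$ of the $u_d$, and $|\partial_pm_j|\le7$. With cumulative sums, $m=(m_1,m_2,m_3)$ can be computed in $O(N)$ operations.

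We write $X\le_{\rm icx}Y$ if $E(X-a)_+\le E(Y-a)_+$ for all real $a$. We write $X\le_{\rm cx}Y$ if, in addition, the means are equal. These are the increasing convex and convex orders [20].

## 3. Comparison theorem

Let $Z_1,\dots,Z_\zeta$ be a killed Markov chain on a standard Borel space $S$, with sub-Markov kernel $P$ and lifetime $\zeta\ge0$. Define
$$
L_n=\sum_{l\le n}\delta_{Z_l},\qquad L=L_\zeta,\qquad \mu=EL,\qquad U=\sum_{n\ge1}P^n.
$$
Here $L$ is the occupation measure and $U$ is the Green kernel. Primes refer to a second killed chain on $S$. Let $L'_y$ be the occupation measure of the second chain started from $y$, not counting the starting point.

**Assumption 3.1.** For both chains, $\mu(S)<\infty$ and $\sup_xU(x,S)<\infty$.

Under this assumption the lifetimes have moments of all orders, uniformly in the starting point, since $E\binom\zeta r=\int\mu(dx)\,U^{r-1}(x,S)$.

A *test function* is a measurable function $f$ on finite counting measures $\ell$ that is bounded by a polynomial in $\ell(S)$. Put $D_xf(\ell)=f(\ell+\delta_x)-f(\ell)$. We call $f$ *increasing* if $D_xf\ge0$ for all $x$, and *directionally convex* if $D_xD_yf\ge0$ for all $x,y$.

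**Theorem 3.2.** *Under Assumption 3.1, let $f$ be a test function and let $g(\ell,y)=E\,D_yf(\ell+L'_y)$. Then*
$$
Ef(L')-Ef(L)=\int(\mu'-\mu)(dy)\,g(0,y)+E\sum_{n\le\zeta}\int(U'-U)(Z_n,dy)\,D_{Z_n}g(L_{n-1},y), \tag{3.1}
$$
*where $D_x$ acts on the first argument of $g$. The following orderings hold.*

*(i) If $\mu\le\mu'$ and $U(x,\cdot)\le U'(x,\cdot)$ for all $x$, then $Ef(L)\le Ef(L')$ for every increasing, directionally convex test function. If $\mu=\mu'$, the function need not be increasing.*

*(ii) If $K\ge1$, $\mu\le K\mu'$ and $U\le KU'$, then for every bounded measurable $V\ge0$,*
$$
\int V\,dL\ \le_{\rm icx}\ K\int V\,dL'.
$$

*(iii) If also $\mu=\mu'$ in (ii), then $\int V\,dL\le_{\rm cx}K\chi\int V\,dL'$, where $\chi$ is an independent Bernoulli variable with mean $1/K$.*

*Proof.* All sums below are absolutely integrable, because the lifetimes have moments of all orders.

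Add the points of the second chain from last to first:
$$
f(\ell+L')-f(\ell)=\sum_{n\le\zeta'}D_{Z'_n}f\Big(\ell+\sum_{l>n}\delta_{Z'_l}\Big).
$$
By the Markov property at time $n$, the right side has expectation $E\sum_ng(\ell,Z'_n)$. Using this once with the given initial law and once for the chain started from $x$ gives
$$
Ef(L')-f(0)=\int\mu'(dy)\,g(0,y) \tag{3.2}
$$
and
$$
Ef(\ell+L'_x)-f(\ell)=\int U'(x,dy)\,g(\ell,y).
$$
Applying $D_x$ to the last equation yields
$$
g(\ell,x)=D_xf(\ell)+\int U'(x,dy)\,D_xg(\ell,y). \tag{3.3}
$$

We now evaluate $\Sigma=E\sum_{n\le\zeta}g(L_{n-1},Z_n)$ in two ways. Since $\sum_nD_{Z_n}f(L_{n-1})=f(L)-f(0)$, equation (3.3) gives
$$
\Sigma=Ef(L)-f(0)+E\sum_{n\le\zeta}\int U'(Z_n,dy)\,D_{Z_n}g(L_{n-1},y).
$$
On the other hand,
$$
g(L_{l-1},Z_l)=g(0,Z_l)+\sum_{n<l}D_{Z_n}g(L_{n-1},Z_l).
$$
Sum this over $l$ and use the Markov property of the first chain at time $n$:
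$$
\Sigma=\int\mu(dy)\,g(0,y)+E\sum_{n\le\zeta}\int U(Z_n,dy)\,D_{Z_n}g(L_{n-1},y).
$$
Equating the two expressions and subtracting from (3.2) proves (3.1).

Statement (i) follows because $g\ge0$ for increasing $f$, and $D_xg\ge0$ for directionally convex $f$.

For (ii), retain each visit of the first chain independently with probability $1/K$. The retained visits form a killed Markov chain with mean measure $\mu/K$ and Green kernel $U/K$. Call its occupation measure $\tilde L$. The function $\ell\mapsto(K\int V\,d\ell-a)_+$ is increasing and directionally convex. Jensen's inequality, applied conditionally on the first chain, and (i) give
$$
E\Big(\int V\,dL-a\Big)_+\le E\Big(K\int V\,d\tilde L-a\Big)_+\le E\Big(K\int V\,dL'-a\Big)_+.
$$

For (iii), apply the same argument after multiplying the initial law of the second chain by $1/K$. That chain has mean measure $\mu/K$, Green kernel $U'$, and occupation measure distributed as $\chi L'$. The two sides of (iii) have equal means. ∎

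The upper bound in (iii) is a zero-inflated variable. The theorem also applies to chains observed for a fixed time, which need not be homogeneous.

**Corollary 3.3.** *Let $(X_i)_{i\le N}$ and $(X'_i)_{i\le N}$ be Markov chains on standard Borel spaces that share a measurable set $A$. Let $P_{ij}$ and $P'_{ij}$ be their kernels from time $i$ to time $j$, and let $K\ge1$. Suppose that, as measures on $A$,*
$$
P(X_i\in\cdot)\le K\,P(X'_i\in\cdot),\qquad P_{ij}(x,\cdot)\le K\,P'_{ij}(x,\cdot)\quad(x\in A,\ i<j).
$$
*Then $\sum_iV_i(X_i)\le_{\rm icx}K\sum_iV_i(X'_i)$ for all bounded measurable $V_i\ge0$ that vanish outside $A$.*

*Proof.* The pairs $(i,X_i)$ with $X_i\in A$ form a killed chain on $\{1,\dots,N\}\times A$. Its mean measure and Green kernel are given by the measures in the hypothesis. Apply Theorem 3.2(ii). ∎

For renewal processes the condition is also necessary. A function on $\{0,1\}^N$ is *supermodular* if its mixed second differences in distinct coordinates are nonnegative.

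**Corollary 3.4.** *(i) Let $\xi$ and $\xi'$ be renewal vectors with the same $p$. Then $Ef(\xi)\le Ef(\xi')$ for all supermodular $f$ if and only if $u_d\le u'_d$ for all $d<N$.*

*(ii) Consider two stationary renewal processes on $\mathbb R$ with positive gaps and the same intensity. Then $Ef(L)\le Ef(L')$ for all directionally convex test functions on all bounded intervals if and only if their renewal measures satisfy $\mathcal U\le\mathcal U'$ on $(0,\infty)$.*

*Proof.* In (i), the success times have $\mu(i)=p$ and $U(i,j)=u_{j-i}1_{\{j>i\}}$. Only binary configurations and differences with $i<j$ occur in (3.1), which proves sufficiency. Necessity follows by taking $f=\xi_1\xi_{1+d}$.

In (ii), the points in a bounded interval form a killed chain with $U(x,dy)=\mathcal U(dy-x)$, so sufficiency is Theorem 3.2(i). Conversely, take $f(\ell)=\ell([0,h])\,\ell(J)$, where $J\subset(h,\infty)$ is a bounded interval. This gives $\int_0^h(\mathcal U'-\mathcal U)(J-x)\,dx\ge0$. Divide by $h$ and let $h\to0$. We obtain $\mathcal U(J)\le\mathcal U'(J)$ whenever the end points of $J$ are positive and are not atoms of either measure. Hence $\mathcal U\le\mathcal U'$. ∎

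## 4. Shape of the fractional binomial distribution

### 4.1. Location, spread and skewness

Let $B$ and $B'$ be the sums of two renewal vectors of length $N$. Let $G_l$ and $G'_l$ count the successes in the $l$ trials after a success, and take these two processes to be independent.

Independently of them, let $I_l$ be the number of red draws among the first $l$ draws from a Pólya urn that starts with one red and one blue ball. Then $I_l$ is uniform on $\{0,\dots,l\}$, and both $I_l$ and $l-I_l$ are nondecreasing in $l$. For $1\le d\le N-1$, put
$$
W_d=G_{I_l}+G'_{l-I_l},\qquad l=N-1-d.
$$
By construction,
$$
N-2\ge W_1\ge\dots\ge W_{N-1}=0,\qquad w_d:=EW_d=\sum_{e\ge1}\Big(1-\frac e{N-d}\Big)_+(u_e+u'_e). \tag{4.1}
$$

Write $\Delta$ for the forward difference, and apply (3.1) to $f(\ell)=\phi(\ell(S))$. Given a success at $i$, the number of earlier successes has the law of $G_{i-1}$. Grouping the pairs $i<j$ by $d=j-i$ gives
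$$
E\phi(B')-E\phi(B)=(p'-p)\sum_{l=0}^{N-1}E\Delta\phi(G'_l)+\sum_{d=1}^{N-1}v_d\kappa_d, \tag{4.2}
$$
where
$$
v_d=p(N-d)(u'_d-u_d),\qquad \kappa_d=E\Delta^2\phi(W_d).
$$

The next theorem says that moving covariance from short lags to long lags, at fixed mean and variance, creates zeros and left skewness. The final step of its proof is the sign-change argument of Karlin and Novikoff [14], applied to covariances.

**Theorem 4.1.** *Let $N\ge3$, and suppose that $B$ and $B'$ have the same mean and variance. Suppose that for some $d_0\in\{1,\dots,N-2\}$ we have $u'_d\le u_d$ for $d\le d_0$ and $u'_d\ge u_d$ for $d>d_0$. Then*
$$
E\phi(B')\le E\phi(B)\qquad\text{whenever }\Delta^3\phi\ge0.
$$
*The inequality is strict if also $u'_{N-1}>u_{N-1}$, $u_1>0$ and $\Delta^3\phi(0)>0$.*

*Proof.* We have $p=p'$. Taking $\phi(y)=\binom y2$ in (4.2) shows that $\sum_dv_d=0$. If $\Delta^3\phi\ge0$, then $\kappa_d$ is nonincreasing in $d$ by (4.1). So every term of
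$$
E\phi(B')-E\phi(B)=\sum_dv_d(\kappa_d-\kappa_{d_0})
$$
is nonpositive.

The variable $W_{N-2}$ is Bernoulli with mean $(u_1+u'_1)/2$. Therefore
$$
\kappa_{d_0}-\kappa_{N-1}\ge\kappa_{N-2}-\kappa_{N-1}=\tfrac12(u_1+u'_1)\,\Delta^3\phi(0).
$$
Under the additional conditions, the term $d=N-1$ is negative. ∎

**Corollary 4.2.** *The FB distribution has the following properties.*

*(i) It increases in the order $\le_{\rm icx}$ with each of $p$, $H$ and $c^\circ$.*

*(ii) For fixed $p$, it increases in the order $\le_{\rm cx}$ with $H$ and with $c^\circ$. In particular, its variance and its probability of zero are nondecreasing in these parameters.*

*(iii) Let $N\ge3$, $0<p<1$ and $c>0$. If $H$ increases while the mean and variance are held fixed, then the third moment strictly decreases and the probability of zero strictly increases.*

*Proof.* Statements (i) and (ii) follow from (4.2) and the monotonicity of $u_d$. The indicator of $\{0\}$ is convex on the nonnegative integers.

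In (iii), let $H<H'$. The ratio $(u'_d-p)/(u_d-p)$ is strictly increasing in $d$, and $\sum_dv_d=0$. So the sign conditions of Theorem 4.1 hold and $u'_{N-1}>u_{N-1}$. Apply the theorem to $\phi(y)=y^3$ and to $\phi=-1_{\{0\}}$. ∎

Theorem 4.1 also identifies an extreme case. Consider all renewal vectors with nonincreasing $u_d$, a given mean, and a given variance that is at least the binomial one. The ZIB law has constant $u_d$, so it has the largest probability of zero and the smallest third moment in this class.

### 4.2. Stability of the first three moments

The parameters are not identified on some faces of the cube. For example, $H$ is irrelevant when $c^\circ=0$. This is reflected in the weighted distance
$$
\rho(\theta,\theta')=\max\big\{|p'-p|,\ \ p(1-p)\,|c'^\circ-c^\circ|,\ \ p(1-p)c^\circ\,|H'-H|\big\}.
$$
For fixed $\theta$, the set $\{\theta':\rho(\theta,\theta')\le h\}$ is a product of three intervals.

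**Theorem 4.3.** *Let $N\ge3$ and $\theta,\theta'\in[0,1]^3$. Put $\varepsilon=\|m(\theta')-m(\theta)\|_\infty$ and $\rho=\rho(\theta,\theta')$. Then*
$$
d_{\rm TV}(P_\theta,P_{\theta'})\le CN^3\varepsilon,\qquad \varepsilon\le CN\rho,\qquad \rho\le CN^3\sqrt\varepsilon.
$$

*Proof.* Replace $p'$ by $p$ in $\theta'$. This changes each $u'_d$ by at most $3|p'-p|$ and each $m_j$ by at most $7|p'-p|$. By (4.2), it changes the law by at most $3N^2|p'-p|$ in total variation. The last two entries of $\rho$ do not change. Since $|p'-p|\le\min(\varepsilon,\rho)$ and $\varepsilon\le1$, it suffices to treat $p'=p$. By continuity we may assume $0<p<1$.

Put $z_d=u'_d-u_d$. Taking $\phi(y)=\binom y2$ and $\phi(y)=\binom y3$ in (4.2) gives
$$
\Big|\sum_dv_d\Big|\le N^2\varepsilon,\qquad \Big|\sum_dv_dw_d\Big|\le N^3\varepsilon.
$$
Now let $\phi$ be the indicator of a set, so that $|\Delta^2\phi|\le2$ and $|\Delta^3\phi|\le4$. We claim that
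$$
\Big|\sum_dv_d\kappa_d\Big|\le10N^3\varepsilon,\qquad p\sum_d|v_d|\le4N^5\varepsilon. \tag{4.3}
$$

The sequence $z_d$ is a difference of two power functions, so it changes sign at most once. If it does not change sign, then $\sum|v_d|\le N^2\varepsilon$ and (4.3) follows.

Otherwise, let the change occur between $d_0$ and $d_0+1$. Let $w_*$ and $\kappa_*$ be the averages of $w_d$ and of $\kappa_d$ over these two indices. Since $w_d$ is nonincreasing, all the products $v_d(w_d-w_*)$ have the same sign. Hence
$$
\sum_d|v_d|\,|w_d-w_*|=\Big|\sum_dv_dw_d-w_*\sum_dv_d\Big|\le2N^3\varepsilon. \tag{4.4}
$$
The ordering in (4.1) gives $|\kappa_d-\kappa_e|\le4|w_d-w_e|$ for all $d,e$, and thus $|\kappa_d-\kappa_*|\le4|w_d-w_*|$. Together with (4.4) and $|\kappa_*|\le2$, this proves the first bound in (4.3). The term $e=1$ in (4.1) shows that $w_{d_0}-w_{d_0+1}\ge p/N^2$. So $|w_d-w_*|\ge p/(2N^2)$ for every $d$, and (4.4) gives the second bound.

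The first bound in (4.3) is the assertion about total variation.

For the other two assertions, use the identities
$$
z_1=(c'^\circ-c^\circ)\,\bar c(p,H')+c^\circ\{\bar c(p,H')-\bar c(p,H)\}, \tag{4.5}
$$
$$
z_d=d^{2H'-2}z_1+c\,\{d^{2H'-2}-d^{2H-2}\}. \tag{4.6}
$$
By (2.2), they give $p|z_d|\le(3+2\ln N)\rho$. By (2.4), $\varepsilon\le2p\max_d|z_d|$. Hence $\varepsilon\le CN\rho$.

Finally, $|z_d|\le1$ and (4.3) give $(pz_d)^2\le p|v_d|\le4N^5\varepsilon$ for $d=1,2$. We have $|2^{2H'-2}-2^{2H-2}|\ge|H'-H|/3$ and $c\ge c^\circ(1-p)/4$. So (4.6) with $d=2$ yields
$$
p(1-p)c^\circ|H'-H|\le12p(|z_1|+|z_2|).
$$
Then (4.5) and (2.2) yield
$$
p(1-p)|c'^\circ-c^\circ|\le4p|z_1|+8p(1-p)c^\circ|H'-H|.
$$
Therefore $\rho\le CN^3\sqrt\varepsilon$. ∎

## 5. Estimation

### 5.1. Estimation with the original links

The method first estimates the three moments at each design point and inverts them. It then fits linear functions to the resulting logits. The last step goes back to Berkson [3], and the kernel in part (b) is taken from Shalev-Shwartz, Shamir and Sridharan [22]. Theorem 4.3 is what makes the inversion valid. Running times refer to rational covariates and include their bit length.

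**Theorem 5.1.** *Let $N\ge3$ and suppose that model (2.3) holds. In each case below there is a polynomial-time algorithm that returns coefficients $(\hat\psi,\hat\eta,\hat\nu)$ whose fitted values $\hat\theta_i$ satisfy the stated bound. The time is polynomial in the sample size, $k$ and $N$.*

*(a) Suppose that each of $M$ covariate patterns is observed $r$ times, with no restriction on the patterns or the coefficients. For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
$$
\max_{i\le M}d_{\rm TV}(P_{\hat\theta_i},P_{\theta_i})\le CN^7\Big(\frac{\ln(6M/\alpha)}r\Big)^{1/4}.
$$

*(b) Suppose that there are $n$ observations with $\|x_i\|\le1$, and that $\|\psi\|,\|\eta\|,\|\nu\|\le R$ for a fixed known $R$. There is $\epsilon_R>0$, depending only on $R$, such that*
$$
E\,\frac1n\sum_{i=1}^nd_{\rm TV}(P_{\hat\theta_i},P_{\theta_i})\le C_RN^7n^{-\epsilon_R}.
$$

*Proof.* (a) Let $\hat m_i$ be the average of $(T_1,T_2,T_3)$ at pattern $i$, and let $\delta=\{\ln(6M/\alpha)/(2r)\}^{1/2}$. By Hoeffding's inequality, with probability at least $1-\alpha$, we have $\|\hat m_i-m(\theta_i)\|_\infty\le\delta$ for all $i$. We work on this event.

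Choose $\tilde\theta_i$ to minimize $\|m(\theta)-\hat m_i\|_\infty$ over a grid of mesh $1/(rN)$ in $[0,1]^3$. By Theorem 4.3,
$$
\|m(\tilde\theta_i)-m(\theta_i)\|_\infty\le C\delta,\qquad \rho(\tilde\theta_i,\theta_i)\le CN^3\sqrt\delta.
$$

For $h>0$, require of the coefficients that $\rho(\tilde\theta_i,\hat\theta_i)\le h$ for all $i$. Each condition confines $x_i^\top\hat\psi$, $x_i^\top\hat\eta$ and $x_i^\top\hat\nu$ to intervals, possibly unbounded. This is a system of linear inequalities. Enlarge the intervals to have rational or infinite end points, keeping them inside the intervals for $2h$. End points with $O(\ln(2/h))$ bits suffice.

Solve the system by linear programming for $h=1,1/2,1/4,\dots$ down to $1/r$, and keep the last feasible solution. The system is always feasible for $h=1$. The true coefficients satisfy it whenever $h\ge CN^3\sqrt\delta$. So the solution kept has $\rho(\tilde\theta_i,\hat\theta_i)\le CN^3\sqrt\delta$. Theorem 4.3 now gives $\|m(\hat\theta_i)-m(\theta_i)\|_\infty\le CN^4\sqrt\delta$, and then the stated bound.

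(b) The function $F_j(t_1,t_2,t_3)=m_j(\sigma(t_1),\sigma(t_2),\sigma(t_3))$ is analytic and bounded by $C_R$ on a complex neighbourhood of $[-R,R]^3$ that does not depend on $N$. This follows from (2.4), because $s\ge1/4$ on the real cube and $|d^{2H-2}|\le1$ when $\operatorname{Re}H\le1$.

Truncate the Chebyshev expansion of $F_j$ at degree $q$ in each variable. The uniform error is at most $C_Re^{-q/C_R}$. As a polynomial in $t_1/R$, $t_2/R$ and $t_3/R$, the truncation has coefficients whose absolute values sum to at most $C_R27^q$.

Let $\Phi(x)=(2^{-l/2}x^{\otimes l})_{l\ge0}$, so that $\langle\Phi(x),\Phi(\tilde x)\rangle=(1-x^\top\tilde x/2)^{-1}\le2$ on the unit ball. A product of $l$ linear forms of norm at most one equals $\langle b,\Phi(x)\rangle$ for some $\|b\|\le2^{l/2}$. Hence the truncated polynomial, evaluated at $(x^\top\psi,x^\top\eta,x^\top\nu)$, equals $\langle b_j,\Phi(x)\rangle$ with $\|b_j\|\le C_R100^q$.

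We may assume that $n$ is large. Choose $q$ maximal with $C_R100^q\le n^{1/4}$. The approximation error is then at most $C_Rn^{-\epsilon}$, for some $\epsilon\in(0,1/8]$ depending only on $R$.

Let $\hat b_j$ minimize $n^{-1}\sum_i\{T_j(y_i)-\langle b,\Phi(x_i)\rangle\}^2$ over $\|b\|\le n^{1/4}$, to within $1/n$. This is a convex quadratic program in $n$ variables. Put $\hat m_{ji}=\langle\hat b_j,\Phi(x_i)\rangle$. Comparing $\hat b_j$ with $b_j$ gives
$$
\frac1n\sum_i\{\hat m_{ji}-m_j(\theta_i)\}^2\le C_Rn^{-2\epsilon}+4n^{1/4}\Big\|\frac1n\sum_i\{T_j(y_i)-m_j(\theta_i)\}\Phi(x_i)\Big\|.
$$
The last norm has expectation at most $n^{-1/2}$, so the left side has expectation at most $C_Rn^{-2\epsilon}$.

Choose $\tilde\theta_i$ as in (a), on a grid of mesh $1/(nN)$ in $[\sigma(-R),\sigma(R)]^3$. On this cube, the distance between logits is at most $C_R\rho$. By Theorem 4.3, the squared error of the logits of $\tilde\theta_i$ is at most
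$$
C_RN^6\big(\|\hat m_i-m(\theta_i)\|_\infty+1/n\big).
$$
Its expected average is therefore at most $C_RN^6n^{-\epsilon}$.

Finally, regress these logits on $x_i$ by least squares. Orthogonal projection does not increase the mean squared error, since the true logits are linear in $x_i$. By Theorem 4.3, the total variation error at $x_i$ is at most $CN^4$ times the largest error in the three fitted logits. This proves (b) with $\epsilon_R=\epsilon/2$. ∎

Both data sets in [18] have finitely many covariate patterns. Part (b) needs neither replication nor linear independence of the covariates.

### 5.2. Comparison with the ZIB model

Consider the following task. An algorithm is given $M$ rational covariate patterns and may draw independent responses at any of them from a correctly specified model. With probability at least $2/3$, it must return coefficients whose fitted law is within $1/5$ of the true law in total variation at every pattern.

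By Theorem 5.1(a), this can be done in polynomial time for FB regression. The next result adapts the reduction of Blum and Rivest [4].

**Theorem 5.2.** *Fix $N\ge1$. If the task can be carried out for ZIB regression in time polynomial in the size of the design, then NP = RP.*

*Proof.* We use the set splitting problem, which is NP-complete [9]. Given nonempty sets $A_1,\dots,A_l\subset\{1,\dots,k\}$, it asks for a red and blue colouring of $\{1,\dots,k\}$ in which every set contains both colours.

Use an intercept and the patterns $0$, $e_1,\dots,e_k$ and $1_{A_1},\dots,1_{A_l}$ in $\mathbb R^k$. Run the algorithm up to its time bound. Answer every request at an $e_j$ with $0$, and every other request with $N$. Write $1-\pi=\sigma(f)$ and $q=\sigma(g)$, where $f$ and $g$ are affine functions.

Suppose that a splitting exists. Take $f(x)=K(1+\sum_ja_jx_j)$, with $a_j=-2$ for red $j$ and $a_j=2k$ for blue $j$. Define $g$ in the same way with the colours exchanged. Both functions are at least $K$ at $0$ and at each $1_{A_i}$. At each $e_j$, one of them equals $-K$. So this ZIB model is within $(N+1)e^{-K}$ of our answers at every pattern.

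For large $K$, real responses would coincide with all our answers with probability at least $0.9$. With probability greater than $1/2$, the algorithm therefore returns $\hat f$ and $\hat g$ whose laws are at distance less than $1/4$ from the answered point masses.

At $0$ and at each $1_{A_i}$ we then have $(1-\hat\pi)\hat q^N>3/4$, so $\hat f>0$ and $\hat g>0$. At each $e_j$ we have $(1-\hat\pi)\hat q<1/4$, so $\hat f<0$ or $\hat g<0$. Colour $j$ red if $\hat f(e_j)<0$, and blue otherwise. If $A_i$ were entirely red, then
$$
\hat f(1_{A_i})=\sum_{j\in A_i}\hat f(e_j)-(|A_i|-1)\hat f(0)<0,
$$
which is a contradiction. The same argument with $\hat g$ excludes an entirely blue set. So the colouring is a splitting.

A proposed splitting can be checked in polynomial time. Hence set splitting belongs to RP. ∎

The difference lies in the links. A ZIB response is almost surely zero when $\pi$ is near one *or* when $q$ is near zero, and the union of these two conditions is not convex. Theorem 4.3 shows that the FB parameters have no such ambiguity.

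### 5.3. Estimation by three convex programs

Corollary 4.2 gives coordinates in which a simpler method is available. Let $N\ge3$ and fix $p\in(0,1)$. Consider the path in the $(H,c^\circ)$ square that runs from $(0,0)$ to $(0,1)$ and then to $(1,1)$. Along it every $u_d$ is nondecreasing, and $m_2$ increases strictly from $p^2$ to $p$.

Given $m_1=p$ and $m_2\in(p^2,p)$, let $H_0<1$ and $\bar m_3(m_1,m_2)$ be the values of $H$ and $m_3$ at the point of the path with this $m_2$. They can be found by bisection.

The moment $m_2$ is strictly increasing in $c^\circ$, and in $H$ when $c^\circ>0$. Hence there is exactly one FB law with the moments $m_1,m_2$ for each $H\in[H_0,1]$, and none for $H<H_0$. By Corollary 4.2(iii), its third moment $m_3$ decreases strictly from $\bar m_3$ to the ZIB value $m_2^2/m_1$ as $H$ runs over this interval. Therefore the equations
$$
m_1=\lambda_1,\qquad m_2=m_1^2+m_1(1-m_1)\lambda_2,\qquad m_3=\frac{m_2^2}{m_1}+\Big(\bar m_3-\frac{m_2^2}{m_1}\Big)\lambda_3 \tag{5.1}
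$$
define a bijection between $\theta\in(0,1)^3$ and $(\lambda_1,\lambda_2,\lambda_3)\in(0,1)^3$. Here $\lambda_2$ is the intraclass correlation, and $\lambda_3$ measures the departure from the ZIB law.

Write (5.1) as $m_j=a_j+b_j\lambda_j$, where $a_j$ and $b_j\in(0,1]$ depend only on the moments of order below $j$. These functions are Lipschitz with absolute constants. This is clear except for $\bar m_3$. Between two points of the path with the same $p$, all the $v_d$ have one sign and $w_d\le N-2$. So by (4.2), $m_3$ changes by at most three times the change in $m_2$. Since also $|\partial_pm_j|\le7$,
$$
|\bar m_3(m_1,m_2)-\bar m_3(m'_1,m'_2)|\le28|m_1-m'_1|+3|m_2-m'_2|.
$$

Now connect the new coordinates to the covariates by
$$
\lambda_{ji}=\sigma(x_i^\top\beta_j),\qquad j=1,2,3. \tag{5.2}
$$
This keeps the FB family and the link for the mean, and changes the other two links. Models (2.3) and (5.2) coincide for saturated designs, such as the final horticulture model of [18].

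For $j=1,2,3$ in turn, compute $\hat a_{ji}$ and $\hat b_{ji}$ from the moments already fitted, and set
$$
\hat\beta_j\in\operatorname*{arg\,min}_{\|\beta\|\le R}\ \sum_{i=1}^n\Big\{\hat b_{ji}\ln\big(1+e^{x_i^\top\beta}\big)-\big(T_j(y_i)-\hat a_{ji}\big)x_i^\top\beta\Big\}. \tag{5.3}
$$
The fitted moment is $\hat m_{ji}=\hat a_{ji}+\hat b_{ji}\sigma(x_i^\top\hat\beta_j)$. Each objective is convex. It is a weighted logistic loss, of the kind called a matching loss in [1].

**Theorem 5.3.** *Let $N\ge3$ and $R\ge1$. Suppose that model (5.2) holds with $\|x_i\|\le1$ and $\|\beta_j\|\le R$. Allow up to $\alpha n$ responses to be replaced afterwards by arbitrary values in $\{0,\dots,N\}$. Then the laws $\hat P_i$ fitted by (5.3) and the true laws $P_i$ satisfy*
$$
E\,\frac1n\sum_{i=1}^nd_{\rm TV}(\hat P_i,P_i)\le CN^3R\,(n^{-1/2}+\alpha)^{1/8}.
$$
*If the smallest eigenvalue of $n^{-1}\sum_ix_ix_i^\top$ is $\Lambda>0$, then also*
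$$
E\max_j\|\hat\beta_j-\beta_j\|\le C_{N,R}\,\Lambda^{-3}(n^{-1/2}+\alpha).
$$

*Proof.* Let $m_{ji}$ be the true moments, and put
$$
\omega=\sum_{j=1}^3\Big\|\frac1n\sum_i\{T_j(y_i)-m_{ji}\}x_i\Big\|.
$$
Then $\omega\le3$, and independence of the unaltered responses gives $E\omega\le3(n^{-1/2}+\alpha)$.

Define
$$
\tilde m_{ji}=\hat a_{ji}+\hat b_{ji}\sigma(x_i^\top\beta_j),\qquad e_j=\frac1n\sum_i|\hat m_{ji}-m_{ji}|,\qquad r_j=\frac1n\sum_i|\tilde m_{ji}-m_{ji}|.
$$
We have $r_j\le1$, and the Lipschitz property gives $r_j\le C\sum_{l<j}e_l$.

The gradient in (5.3) at $\hat\beta_j$ is $\sum_i\{\hat m_{ji}-T_j(y_i)\}x_i$. By optimality, its inner product with $\hat\beta_j-\beta_j$ is nonpositive. Hence
$$
\frac1n\sum_i(\hat m_{ji}-\tilde m_{ji})\,x_i^\top(\hat\beta_j-\beta_j)\le(\omega+r_j)\,\|\hat\beta_j-\beta_j\|. \tag{5.4}
$$

Since $0<\sigma'\le1/4$ and $0<\hat b_{ji}\le1$, the left side of (5.4) is at least $4n^{-1}\sum_i(\hat m_{ji}-\tilde m_{ji})^2$. The right side is at most $2R(\omega+r_j)$. Therefore
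$$
e_j\le r_j+\sqrt{R(\omega+r_j)}\le C\Big\{R\Big(\omega+\sum_{l<j}e_l\Big)\Big\}^{1/2}.
$$
Applying this for $j=1,2,3$ gives $e_1+e_2+e_3\le CR\,\omega^{1/8}$. The first assertion follows from Theorem 4.3 and Jensen's inequality.

For the second, all linear predictors lie in $[-R,R]$. By continuity and compactness there is $\kappa\in(0,1]$, depending only on $N$ and $R$, such that $\hat b_{ji}\sigma'\ge\kappa$ on this interval. The left side of (5.4) is then at least $\kappa\Lambda\|\hat\beta_j-\beta_j\|^2$. So
$$
\|\hat\beta_j-\beta_j\|\le\frac{\omega+r_j}{\kappa\Lambda},\qquad e_j\le r_j+\|\hat\beta_j-\beta_j\|.
$$
Since $\kappa\Lambda\le1$, three iterations give $\max_j\|\hat\beta_j-\beta_j\|\le C(\kappa\Lambda)^{-3}\omega$. Taking expectations completes the proof. ∎

## 6. Discussion and conclusion

For the Markov chains of Section 3, pairwise information is enough to compare whole count distributions. For renewal trials with a common success probability, more covariance means more spread and more zeros. Moving covariance to longer lags at fixed variance adds zeros and left skewness. These statements give a precise form to the observations of Lee and Breece on the FB parameters.

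The same structure allows FB regression to be fitted without a starting value and without evaluating its probability mass function. Among the estimators given here, (5.3) is the one suited to practice. It consists of three logistic-type fits and one bisection per observation, and it tolerates a small fraction of corrupted responses.

The results have limits. They assume that $N$ is known, and the powers of $N$ and of the sample size in the total variation bounds are crude. The estimators are not the maximum likelihood estimator, and neither their efficiency nor their numerical performance has been studied. Theorem 5.2 is a worst-case statement with unrestricted coefficients. For the original links without replication, the exponent in Theorem 5.1(b) depends on $R$, and we do not know whether this dependence can be removed.
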